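# A Shorter Proof That Find-MDL Finds an Optimal Tree Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Li and Abe that their algorithm Find-MDL computes a tree cut model of minimum description length, in time $O(N \times |S|)$ for $N$ nouns and a sample $S$. The usual proof decomposes the competing cuts recursively and shows by induction that every recursive call is optimal. Our proof instead follows one number through the run: the total weight of the lists that the algorithm holds. This number can rise only at a leaf, and a complete call at a class raises it by at most the weight of that class. Optimality then follows directly from the fact that a cut partitions the leaves.

**Keyword:** Tree Cut Model, MDL Principle, Tree Pruning, Potential Function

## 1 Introduction

We consider the problem of selecting, from the cuts of a thesaurus tree, one that describes a sample of nouns in the fewest bits. Li and Abe posed this problem in order to generalize case frames, and solved it with a bottom-up algorithm called Find-MDL (Li & Abe 95; Li & Abe 98; Li 98). Their main theorem, Proposition 1 of (Li & Abe 95), asserts that the algorithm is correct and efficient.

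A proof has two tasks: to write the description length as a sum over classes, and to show that the bottom-up pass minimizes such a sum. The first is a one-line calculation. The second also arises in decision tree pruning (Breiman et al. 84; Elomaa & Kääriäinen 01), best basis selection (Coifman & Wickerhauser 92) and cluster extraction (Simpson & Campello 26). The simplest earlier proof we know is the one these works share with Li and Abe. It splits a competing cut into cuts of the child subtrees and applies an inductive hypothesis of optimality to each piece.

That proof is already short, so the room for improvement is modest. We show that both the splitting and the inductive hypothesis can be dropped. The algorithm and its guarantees are not new, and our contribution is only the argument. It borrows the potential function of amortized analysis (Tarjan 85), and it is related to the verification argument of optimal stopping (Snell 52). No result from any of these works is assumed.

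## 2 The Problem Setting

### 2.1 The Thesaurus and the Data

A *thesaurus* is a rooted tree $T$ with $|T|$ nodes, whose $N$ leaves are nouns. A node $C$ stands for the class of leaves under it, and $|C|$ is their number. A leaf counts as lying under itself.

The data form a nonempty sample $S$ of leaves, with repetition allowed. We write $f(C)$ for the number of items of $S$ that fall in $C$. Logarithms are to base 2. In measuring time, an arithmetic operation, a comparison or a logarithm counts as one step.

### 2.2 The Tree Cut Model

A *cut* is a set $\Gamma$ of nodes such that every leaf lies under exactly one of them. A *tree cut model* is a cut $\Gamma$ together with a probability vector $\theta = (\theta_C)_{C \in \Gamma}$. It gives probability $\theta_C/|C|$ to each noun in $C$.

## 3 Selecting a Cut Based on MDL

### 3.1 The Description Length as a Sum

Let $\mathcal{G}$ be the set of all cuts. Li and Abe charge for the cut, for its free parameters and for the data:

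$$L(\Gamma,\theta) = \log|\mathcal{G}| + \frac{|\Gamma|-1}{2}\log|S| + \sum_{C\in\Gamma} f(C)\log\frac{|C|}{\theta_C}. \qquad (1)$$

Here and below, a term with the factor $f(C)=0$ is zero. They take $\theta$ to be the maximum likelihood estimate $\hat\theta_C = f(C)/|S|$, and no other choice does better.[^1] Define the *weight* of a node by

$$w(C) = \frac{1}{2}\log|S| + f(C)\log\frac{|C|\,|S|}{f(C)}, \qquad (2)$$

and the weight of a set or list of nodes as the sum of the weights of its members. Substituting $\hat\theta$ in (1) gives

$$L(\Gamma,\hat\theta) = w(\Gamma) + \log|\mathcal{G}| - \frac{1}{2}\log|S|. \qquad (3)$$

The last two terms do not depend on $\Gamma$. Hence a cut of minimum weight, with the parameters $\hat\theta$, is a model of minimum description length.

[^1]: This is Gibbs' inequality. Using $\ln x \le x-1$ and summing over the $C\in\Gamma$ with $f(C)>0$, we get $\sum f(C)\ln(\theta_C/\hat\theta_C) \le \sum \big(|S|\,\theta_C - f(C)\big) \le 0$. If one of these $\theta_C$ is zero, then (1) is infinite.

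### 3.2 The Algorithm

Figure 1 gives Find-MDL in our notation. It is started at the root, and the list it returns is equipped with the parameters $\hat\theta$. The quantity $L'$ in the original test charges $\frac12\log|S|$ for each node of a list, plus the code length of the data under those nodes, so it is exactly $w$.

```
algorithm Find-MDL(C)
1.  if C is a leaf then return [C]
2.  call Find-MDL on each child of C in turn
3.  c := the concatenation of the lists returned
4.  if w(C) < w(c) then c := [C]
5.  return c
```

Figure 1: Li and Abe's algorithm

The following is Li and Abe's theorem, with the running time stated more sharply. We prove it in Appendix A.

**Proposition 1** *Find-MDL outputs a tree cut model of $T$ of minimum description length, in time $O(|T|+|S|)$. When every internal node has at least two children,*[^2] *this time is $O(N+|S|)$, and in particular $O(N\times|S|)$.*

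[^2]: The original proof makes the same assumption in its inductive step. Some such convention is needed for any bound in terms of $N$ and $|S|$ alone, since a chain of only children can be arbitrarily long.

### 3.3 Relation to Earlier Arguments

Both our proof and the standard one use identity (3) and the routine check that the output is a cut. Beyond these, the standard proof needs three things:

1. a decomposition lemma, saying that a cut other than the root alone is a union of cuts of the child subtrees;
2. an inductive hypothesis that ranges over all cuts of all smaller subtrees;
3. a case distinction on the form of the competing cut.

Our proof replaces them with one running total and two observations read off Figure 1. The competing cut enters only in the last step, and only through the definition of a cut. We never need to know that an intermediate list is optimal.

The two observations have a classical counterpart. In optimal stopping, the value process is a supermartingale and dominates the reward, and the optional stopping theorem then bounds the performance of every stopping rule (Snell 52). A cut plays the part of a stopping rule. Arguing this way on the tree would still require an induction, or a telescoping sum over the nodes above the cut. We avoid that step by viewing the run in the order of time, where a cut is simply a family of disjoint intervals containing all the visits to leaves.

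## 4 A Worked Example

We illustrate the proof on Li and Abe's data for the subject of 'fly.' The root ANIMAL has two children. BIRD contains swallow, crow, eagle and bird, with frequencies 0, 2, 2 and 4. INSECT contains bug, bee and insect, with frequencies 0, 2 and 0. Table 1 follows the total weight $H$ of the lists held.

| Stage of the run | $H$ afterwards |
|---|---|
| start | 0 |
| visit swallow, crow, eagle, bird | 21.22 |
| replace them by BIRD | 20.24 |
| visit bug, bee, insect | 29.86 |
| replace them by INSECT | 29.71 |
| reject ANIMAL, of weight 29.73 | 29.71 |

Table 1: The weight held during a run

Take the competing cut [BIRD, bug, bee, insect], of weight 29.86. The calls at its four nodes raise $H$ by 29.86 in all. The rest of the run visits no leaf and so cannot raise $H$; here it lowers $H$ by 0.15. Subtracting $\frac12\log 10 \approx 1.66$ from the weights of the competitor and the output gives 28.20 and 28.05, the values in Table 2 of (Li & Abe 95).

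## 5 Conclusions

We have proved Li and Abe's theorem by following a single total through the run of Find-MDL. The argument (1) uses no property of a competing cut beyond its definition, (2) needs no optimality claim about subtrees, and (3) applies unchanged to arbitrary real node weights. Its limitation is that the criterion must be a sum over classes, whereas the inductive method extends to certain non-additive criteria (Kiran & Serra 14).

## References

(Breiman et al. 84) L. Breiman, J. H. Friedman, R. A. Olshen and C. J. Stone. *Classification and Regression Trees*, Section 10.2. Wadsworth, 1984.

(Coifman & Wickerhauser 92) R. R. Coifman and M. V. Wickerhauser. Entropy-based algorithms for best basis selection. *IEEE Transactions on Information Theory* 38(2), 1992.

(Elomaa & Kääriäinen 01) T. Elomaa and M. Kääriäinen. An analysis of reduced error pruning, Theorem 1. *Journal of Artificial Intelligence Research* 15, 2001. arXiv:1106.0668.

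(Kiran & Serra 14) B. R. Kiran and J. Serra. Global-local optimizations by hierarchical cuts and climbing energies. *Pattern Recognition* 47(1), 2014.

(Li 98) H. Li. *A Probabilistic Approach to Lexical Semantic Knowledge Acquisition and Structural Disambiguation*. Dissertation, University of Tokyo, 1998. arXiv:cs/9812001.

(Li & Abe 95) H. Li and N. Abe. Generalizing case frames using a thesaurus and the MDL principle. arXiv preprint, July 1995.

(Li & Abe 98) H. Li and N. Abe. Generalizing case frames using a thesaurus and the MDL principle. *Computational Linguistics* 24(2):217–244, 1998.

(Simpson & Campello 26) C. Simpson and R. J. G. B. Campello. FOSC-X: An extended framework for optimal local cuts and non-horizontal cluster selection from clustering hierarchies, Section 4.2. arXiv:2606.18972, 2026.

(Snell 52) J. L. Snell. Applications of martingale system theorems. *Transactions of the American Mathematical Society* 73, 1952.

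(Tarjan 85) R. E. Tarjan. Amortized computational complexity. *SIAM Journal on Algebraic and Discrete Methods* 6(2), 1985.

## A Proof of Proposition 1

**Optimality.** The call at $C$ returns either $[C]$ or the concatenation of its children's lists, so every call returns a partition of its class. In particular the output $A$ is a cut. By (3), it remains to show that $w(A)\le w(\Gamma)$ for every cut $\Gamma$.

A list is *held* from its creation until it is absorbed on line 3 or replaced on line 4. Let $H$ be the total weight of the lists currently held. Then $H$ starts at $0$ and ends at $w(A)$, and we observe the following.

**(a)** *$H$ can rise only at a leaf.* Line 3 preserves $H$, and line 4 can only lower it.

**(b)** *Over the complete call at $C$, the net change in $H$ is at most $w(C)$.* The net effect of the call is to add the list it returns, which is either $[C]$ or a list $c$ with $w(c)\le w(C)$.

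Every leaf lies under exactly one node of $\Gamma$. Hence the calls at the nodes of $\Gamma$ occupy disjoint intervals of time, and these intervals contain every visit to a leaf. Inside them $H$ changes by at most $w(\Gamma)$ in total, by (b). Outside them it does not rise, by (a). Therefore $w(A)\le w(\Gamma)$.

**Running time.** Tallying the leaf frequencies takes $O(N+|S|)$ steps. Let each call pass up $f(C)$, $|C|$ and the weight of its list, and keep the lists linked, with pointers to both ends. A node with $k$ children then costs $O(1+k)$ steps, and attaching $\hat\theta$ to the output costs $O(N)$. The total is $O(|T|+|S|)$. If every internal node has at least two children, then $|T|\le 2N-1$, and the last claim follows from $N+|S|\le 2N|S|$. □
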